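\documentclass[twocolumn,nameyear]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\Rtv}{{\mathcal R}_{\mathrm{tv}}}
\newcommand{\Dcal}{{\mathcal D}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\hfill$\square$}

\begin{document}

\begin{frontmatter}

\title{Infinitely Many Admissible Bandwidth Intervals for Linear \\ Disturbance Observers with One Time-Varying Parameter}
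\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Disturbance observer, Robust stability, Time-varying uncertainty, Parametric resonance
\end{keyword}

\begin{abstract}
When the uncertain plant coefficients are constant, the Q-filter time constants $\tau$ that robustly stabilize a linear disturbance observer (DOB) are known to form a finite union of open intervals. This paper shows that finiteness can fail once a single coefficient varies in time with no rate limit. For a first-order plant and the first-order Q-filter, we construct a seventh-order outer-loop controller such that every $\tau>0$ is admissible under constant uncertainty, while the admissible set under time-varying uncertainty has at least $c\bar\tau^{1/3}$ components below every large $\bar\tau$. A controller with the same count exists for every Q-filter of relative degree one that has positive high-frequency gain and avoids one algebraic relation. In a second example, with a time-varying input gain and a specially designed eighth-order filter, the components accumulate at $\tau=0$.
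\end{abstract}

\end{frontmatter}

\section{Introduction}

A disturbance observer (DOB) is tuned mainly through the time constant $\tau>0$ of its Q-filter. Sufficient conditions for stability at small $\tau$ are available for constant uncertain coefficients~\citep{ShimJo09} and for uncertain nonlinear plants~\citep{BackShim08}. For constant interval uncertainty, \citet{ChangKim26} proved that the whole admissible set is a finite union of open intervals, computed it algebraically, and gave an example with two intervals. \citet{KimChen26} then optimized performance over these intervals. In practice, coefficients such as friction and inertia also change during operation, so it matters whether the finite structure survives time variation.

This paper shows that it does not, even for a first-order plant with one coefficient that varies arbitrarily in an interval. With the filter $1/(\tau s+1)$ and a suitable fixed controller, time variation turns the admissible set from $(0,\infty)$ into a set with infinitely many components (Theorem~\ref{thm:low}). With a unit outer-loop gain and a suitable filter, the components accumulate at $\tau=0$, so no threshold separates admissible from inadmissible high bandwidths (Theorem~\ref{thm:high}). In both examples, a corner of the family has two lightly damped modes whose frequency ratio moves with $\tau$. Near a ratio of two small odd integers, short periodic pulses of the coefficient destabilize the loop. At a fraction with a suitably large denominator, no variation does.

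The closest earlier construction is that of \citet{Kozyakin90,Kozyakin03} for discrete-time switching. He interleaved stable and unstable rational rotation angles under a contraction of high order, and we borrow this idea. In continuous time, an exact criterion is known for two planar modes~\citep{Boscain02}, and uniform stability of general switched systems was recently shown to be undecidable~\citep{Undec27}. These negative results allow general matrices. Here the uncertainty is a scalar feedback gain, and the only tuning parameter is the time scale of a filter. The main work is an integral inequality that certifies stability between the resonances.

\section{Problem Formulation}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
\dot y=-\alpha(t)y+\beta(t)u,
\end{equation}
where one coefficient is a known constant and the other lies in a known compact interval. The nominal model $P_\nom(s)$ is a constant member of this family. With zero reference and disturbance, the DOB with proper outer-loop controller $C(s)$ is
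\begin{equation}\label{eq:dob}
u=-Cy-\hat d,\qquad \hat d=(P_\nom^{-1}Q)y-Qu .
\end{equation}
A Q-filter $Q(s;\tau)=Q(\tau s;1)$ is rational, stable, and strictly proper, with $Q(0;1)=1$. The blocks $C$, $Q$, and $P_\nom^{-1}Q$ are realized minimally.

For constant coefficients, write $P=N/D$, $P_\nom=N_\nom/D_\nom$, $C=N_C/D_C$, and $Q=N_Q/D_Q$ in lowest terms. Up to a constant and a divisor of the Hurwitz polynomial $D_Q$, the closed-loop characteristic polynomial is
\begin{equation}\label{eq:delta}
\begin{split}
\delta={}&(DD_C+NN_C)N_\nom D_Q\\
&+N_QD_C(ND_\nom-N_\nom D).
\end{split}
\end{equation}
Let $\Rcal$ be the set of $\tau>0$ for which $\delta$ is Hurwitz for every constant member of the family. The next statement is \citet[Theorem~1]{ChangKim26}, which covers interval plants of any fixed order and relative degree.

\begin{proposition}\label{prop:finite}
The set $\Rcal$ is open and semialgebraic. In particular, it has finitely many connected components.
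\end{proposition}

Let $\Rtv\subseteq\Rcal$ be the set of $\tau>0$ for which the loop is \textit{uniformly exponentially stable}. This means that its state satisfies $|x(t)|\le k_1e^{-k_2t}|x(0)|$, with the same $k_1,k_2>0$ for all measurable variations of the uncertain coefficient in its interval. Restricting to smooth variations gives the same set, because they are dense in $L^1$ on bounded time intervals.

\begin{problem}
Decide whether $\Rtv$, like $\Rcal$, always has finitely many connected components.
\end{problem}

\section{Main Result}\label{sec:main}

We first specify the controller and reduce the DOB to a scalar feedback loop. We then construct inadmissible and admissible values of $\tau$, and finally show that they interleave.

The construction has three parameters, chosen in this order: $K\ge1$ large, $\zeta\in(0,1/K]$ small, and $\eps>0$ small. The symbols $\lesssim$ and $\gtrsim$ hide constants independent of all three. The symbols $O$, $o$, and $\asymp$ refer to $\eps\to0$ unless stated otherwise, and their constants may depend on $K$ and $\zeta$.

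\subsection{Reformulation as a Scalar Loop}

Suppose that, as $s\to\infty$,
\begin{equation}\label{eq:filter}
\frac1{Q(s;1)}=bs+a+O(1/s),\quad b>0,\quad a\ne\tfrac12 .
\end{equation}
The first-order filter has $a=b=1$. Put $r:=(1+a\zeta)/4$, with $\zeta$ so small that $|r-1/4|<1/100$, and define
\begin{equation}\label{eq:H0}
\begin{split}
M(s)&:=\frac12\Big(\frac{s}{s^2+1}+\frac{s}{s^2+2}\Big),\\
R(s)&:=-\Big(a+\frac{K\zeta}{s}\Big)\frac{\zeta M(s)}{1+\zeta M(s)},\\
H_0(s)&:=4rM(s)+R(s).
\end{split}
\end{equation}
The poles of $M$ are $\pm\ii\omega_j$, where $\omega_1=1$ and $\omega_2=\sqrt2$, and each has residue $1/4$. The function $R$ is strictly proper. Its poles are the four simple zeros of $1+\zeta M$, which lie at $\pm\ii\omega_j-\zeta/4$ to first order in $\zeta$. Thus the two upper poles $\hat\lambda_j$ satisfy
\begin{equation}\label{eq:Rpoles}
\re\hat\lambda_j\le-\zeta/5,\qquad |\hat\lambda_j-\ii\omega_j|\le\zeta/2 .
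\end{equation}
The residues of $R$ are nonzero and of modulus $\lesssim\zeta$, so $\|R\|_\infty\lesssim1$. Since $sH_0(s)\to1$ as $s\to\infty$, we have $H_0=N_0/D_0$ with coprime monic polynomials of degrees $7$ and $8$.

Consider the DOB with
\begin{equation}\label{eq:loopA}
\begin{gathered}
\alpha(t)\in[1,2],\qquad\beta=1,\qquad P_\nom=\frac1{s+2},\\
C(s)=1/H_0(s)-s-1 .
\end{gathered}
\end{equation}
The controller is proper and has order seven. Set $\eps:=1/(b\tau)$, $\theta:=\alpha-1$, and $z:=y$. The closed loop takes the form
\begin{equation}\label{eq:lure}
\dot x=\mathbf Ax+\mathbf bw,\quad z=\mathbf cx,\quad w=-\theta(t)z,
\end{equation}
with $\theta(t)\in[0,1]$. From $(s+1)y=u+w$ and $\hat d=Q(y+w)$, the transfer function from $w$ to $z$ is
\[
H=\frac{(1-Q)H_0}{1+QH_0}.
\]

\begin{lemma}\label{lem:modes}
For small $\zeta$ and then small $\eps$,
\begin{equation}\label{eq:modal}
H(s)=\sum_{j=1}^2\Big(\frac{r_j}{s-\lambda_j}+\frac{\bar r_j}{s-\bar\lambda_j}\Big)+R(s)+E(s),
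\end{equation}
and the following hold.
\begin{enumerate}
\item[(i)] The pole $\lambda_j=\ii\Omega_j-\gamma_j$ is analytic in $\eps$ near $0$, with $\Omega_j=\omega_j+r\eps/\omega_j+O(\eps^2)$ and $K\eps^3/20\le\gamma_j\le K\eps^3$.
\item[(ii)] $|r_j|=r+O(\eps)$ and $\arg r_j=-\chi\eps/\omega_j+O(\eps^2)$, where $\chi\ne0$ is independent of $\eps$ and $j$, and $|\chi|\lesssim1$.
\item[(iii)] $\mathbf A$ is Hurwitz, $\|E\|_\infty\lesssim\zeta$, and $|H(s)|\lesssim1/|s|$ for $\re s\ge0$ and $|s|\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Near $\ii\omega_j$, we have
\[
W(s):=1/Q(s;\tau)=s/\eps+a+a'\eps/s+O(\eps^2)
\]
for a real constant $a'$. The function $\eps(s-\ii\omega_j)(W+H_0)$ is analytic in $(s,\eps)$ near $(\ii\omega_j,0)$. It equals $s(s-\ii\omega_j)$ at $\eps=0$ and $r\eps$ at $s=\ii\omega_j$. By the implicit function theorem, it has an analytic zero $\lambda_j$ with
\[
\ell_j:=\lambda_j-\ii\omega_j=\ii r\eps/\omega_j+O(\eps^2).
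\]
At $s=\lambda_j$, the equation $W+H_0=0$ reads
\[
4rM+\frac s\eps+\frac{a'\eps-K\zeta}{s}=-\frac{a+K\zeta/s}{1+\zeta M}+O(\eps^2).
\]
The functions $1/s$ and $4rM-r/(s-\ii\omega_j)$ are analytic near $\ii\omega_j$ and imaginary on the imaginary axis. Hence the left side has real part
\[
-\frac{r\gamma_j}{|\ell_j|^2}-\frac{\gamma_j}{\eps}+O(|\gamma_j|)
=-\frac{\gamma_j\omega_j^2}{r\eps^2}\big(1+O(\eps)\big).
\]
Since $1/(1+\zeta M)=4\ell_j/\zeta+O(\eps^2)$, the right side has real part $-4Kr\eps/\omega_j^2+O(\eps^2)$. Therefore $\gamma_j=4Kr^2\eps^3/\omega_j^4+O(\eps^4)$, which proves (i).

The residue of $H=(W-1)H_0/(W+H_0)$ at $\lambda_j$ is $r_j=W(1-W)/(W'+H_0')$. By (i), $\ell_j=\ii(\Omega_j-\omega_j)(1+O(\eps^2))$, so at $\lambda_j$
\begin{align*}
W(1-W)&=\Omega_j^2/\eps^2-\ii(2a-1)\Omega_j/\eps+O(1),\\
W'+H_0'&=r/(\Omega_j-\omega_j)^2+1/\eps+O(1).
\end{align*}
This proves (ii) with $\chi=2a-1$.

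At $\theta=0$, \eqref{eq:delta} gives $\delta=D_Q(D_0+QN_0)$. On the four closed discs of radius $\zeta/8$ about $\pm\ii\omega_j$, we have $Q\to0$ uniformly. By Rouch\'e's theorem, each disc contains exactly one root of $\delta$, namely $\lambda_j$ or $\bar\lambda_j$. On the rest of the closed right half-plane, $H_0$ is bounded and $|Q|\lesssim1$. Moreover, $|H_0|\lesssim\zeta$ for $|s|\le\zeta$, while $Q\to0$ uniformly for $|s|\ge\zeta$. Thus $|QH_0|\le1/2$ on this region, so $\mathbf A$ is Hurwitz, $|H|\lesssim|H_0|$, and
\[
|H-H_0|=\frac{|QH_0(1+H_0)|}{|1+QH_0|}\lesssim\zeta .
\]
The sum in \eqref{eq:modal} tends to $4rM$ uniformly outside the discs, so $|E|\lesssim\zeta$ on the same region. Inside the discs, $E$ is analytic, and it tends to zero on their boundaries. The maximum principle completes the proof of (iii).
\end{proof}

Sections~\ref{sec:unstable} and~\ref{sec:stable} and Proposition~\ref{prop:count} use only the form \eqref{eq:lure} and the conclusions of Lemma~\ref{lem:modes}. By (i), the frequency ratio is analytic in $\eps$, with
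\begin{equation}\label{eq:ratio}
\rho(\eps):=\frac{\Omega_2}{\Omega_1}=\sqrt2-\frac{r}{\sqrt2}\,\eps+O(\eps^2).
\end{equation}

\subsection{Construction of Inadmissible $\tau$}\label{sec:unstable}

We prescribe the signal $w$, compute the response $z$, and read off the gain $\theta=-w/z$. \citet{SeilerCarrasco21} use periodic signals in this way to build destabilizing nonlinearities. Here the two modes are detuned so that $z$ has nearly a triple zero at each pulse of $w$.

\begin{proposition}\label{prop:unstable}
There is $c_0>0$, depending on $K$ and $\zeta$, with the following property. Let $\eps_0$ be small, and let $\rho(\eps_0)=p/q$ with odd positive integers $p$ and $q\le c_0\eps_0^{-2/3}$. Then, for some $\eps=\eps_0+O(\eps_0^2)$ and some periodic $\theta(t)\in[0,1]$, the loop \eqref{eq:lure} has an exponentially growing solution.
\end{proposition}
\begin{proof}
Let $L$ be a constant with the sign of $\chi$, and put
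\[
\nu_j:=\Omega_j(1\pm L|r_j|\eps^2),\qquad \Gamma:=1/(L\eps^2).
\]
Upper signs refer to $j=1$ and lower signs to $j=2$. Since $\nu_2/\nu_1=\rho(\eps)+O(\eps^2)$, \eqref{eq:ratio} and the intermediate value theorem give $\eps=\eps_0+O(\eps_0^2)$ with $\nu_2/\nu_1=p/q$. Write $\nu_1=q\nu$ and $\nu_2=p\nu$, so that $\nu\ge\eps^{2/3}/(2c_0)$.

By \eqref{eq:modal}, the values $H_j:=H(\eps^3+\ii\nu_j)$, $j=1,2$, satisfy
\[
H_j=\pm\frac{\Gamma}{\nu_j}\Big(-\ii+\arg r_j+\frac{\gamma_j+\eps^3}{\nu_j-\Omega_j}\Big)+O(1).
\]
The terms with $\arg r_j$ contribute $-|\Gamma\chi|\eps/2+O(1)$ to $H_1+H_2$. The terms with $\gamma_j+\eps^3$ contribute $\lesssim|\Gamma|\eps K/|L|$. Fixing $|L|$ large, we obtain $\re H_j=O(1/\eps)$ and
\begin{equation}\label{eq:Hj}
\begin{gathered}
\im H_j=\mp\Gamma/\nu_j+O(1),\\
\re(H_1+H_2)\le-|\Gamma\chi|\eps/3 .
\end{gathered}
\end{equation}

Let $h:=h_0\eps^{1/3}$, with a constant $h_0>0$. Let $\tilde w$ equal $(-1)^k$ on $|t-k\pi/\nu|\le h$ for each integer $k$, and zero elsewhere. Its even Fourier coefficients vanish, and its odd ones are $w_n=2\sin(n\nu h)/(\pi n)$. Drive the linear part of \eqref{eq:lure} from $t=-\infty$ with $w=e^{\eps^3t}\tilde w$. The output is $z=e^{\eps^3t}\tilde z$, where
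\begin{equation}\label{eq:fourier}
\tilde z(t)=2\sum_{n>0\text{ odd}}w_n\re\big(H(\eps^3+\ii n\nu)e^{\ii n\nu t}\big).
\end{equation}
We claim that $\tilde z(t)\le-1$ for $|t|\le h$.

The coefficients $w_q$ and $w_p$ equal $2\nu h/\pi$ up to a relative error $\lesssim h^2$. In the corresponding terms of \eqref{eq:fourier}, the leading parts $\pm\Gamma\sin(\nu_jt)/\nu_j$ cancel up to third order in $t$. These two terms therefore add up to
\[
\frac{4\nu h}{\pi}\big(\re(H_1+H_2)+e_1+o(1/\eps)\big),\quad |e_1|\lesssim|\Gamma|h^3 .
\]
Fix $h_0$ small. By \eqref{eq:Hj}, this expression is at most
\[
-\frac{\nu h|\Gamma\chi|\eps}{\pi}\le-\frac{h_0|\chi|}{2\pi|L|c_0},
\]
and we choose $c_0$ to make the last quantity equal to $-2$.

For $\omega\ge0$, Lemma~\ref{lem:modes} gives $H(\eps^3+\ii\omega)=O(\sum_j|\omega-\Omega_j|^{-1})$. Also $|\nu_j-\Omega_j|=o(\nu)$ and $|w_n|\le\min\{\nu h,1/n\}$. The other terms of \eqref{eq:fourier} are thus bounded by a constant times
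\[
\sum_{n\ne p,q}\frac{\min\{\nu h,1/n\}}{\nu}\Big(\frac1{|n-q|}+\frac1{|n-p|}\Big).
\]
Splitting this sum at $1/(\nu h)\ge2p$ shows that it is $O(h\log(1/\eps))=o(1)$. The claim follows.

Since $\tilde z(t+\pi/\nu)=-\tilde z(t)$, the gain $\theta:=-\tilde w/\tilde z$ lies in $(0,1]$ on every pulse. Set $\theta:=0$ elsewhere. Then $\theta$ is periodic and $w=-\theta z$, which gives the required solution.
\end{proof}

\subsection{Construction of Admissible $\tau$}\label{sec:stable}

We now consider values of $\eps$ for which
\begin{equation}\label{eq:good}
\rho(\eps)=p/q\ \text{ in lowest terms},\quad \tfrac12\le q\eps^{3/4}\le2 .
\end{equation}
By Lemma~\ref{lem:modes}(ii), the two modes can gain energy from the feedback only while their joint output is of relative size $\eps$. The first task is to bound the time spent there.

For $X=(X_1,X_2)\in\CC^2$, define
\begin{align*}
f(X)&:=\re(X_1+X_2),\\
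g(X)&:=-\Omega_1\im X_1-\Omega_2\im X_2,\\
\sigma(X)&:=|\im X_1|+|\im X_2| .
\end{align*}
A \textit{free motion} is a solution of $\dot X_j=\ii\Omega_jX_j$. Along it, $|X|$ is constant and $\dot f=g$. A \textit{window} is a time interval of length between $1/2$ and $1$.

Along a nonzero free motion, $(f,\dot f,\ddot f,f^{(3)})$ is a linear image of $X$ with bounded inverse. A window therefore splits into $\lesssim1$ pieces, on each of which one of these four functions has modulus $\gtrsim|X|$. Recall that $|F^{(k)}|\ge1$ on an interval, with $k\ge1$, implies $\meas\{|F|\le v\}\le c_kv^{1/k}$~\citep{CCW99}. Hence, on each window,
\begin{equation}\label{eq:sublevel}
\meas\{t:|f|\le v|X|\}\lesssim v^{1/3}.
\end{equation}
The same splitting for the free motion $\dot X$, with Rolle's theorem, shows that $f$ has $\lesssim1$ intervals of monotonicity on a window. We also use the elementary bound
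\begin{equation}\label{eq:sine}
\int_I|\sin\phi|\,d\phi\gtrsim|I|\max_{\phi\in I}|\sin\phi|
\end{equation}
for intervals $I$ of length at most $2\pi$.

\begin{lemma}\label{lem:occupation}
Assume \eqref{eq:good}, and let $J$ be an interval of length $T:=2\pi q/\Omega_1$, divided into windows. Let $X^0$ be a free motion on $J$ with $|X^0|=1$, and let $Z$ be a free motion on each window. Suppose that $|Z-X^0|\le\Lambda$, where $1/T\le\Lambda\le1/2$. Then, for $0<v\le\Lambda$,
\[
\int_J\sigma(Z)\,\one_{\{|f(Z)|\le v\}}\,dt\lesssim T\big(v+\Lambda^{4/3}\big).
\]
\end{lemma}
\begin{proof}
Let $G(v',\mu)$ be the integral of $\sigma(X^0)$ over the part of $J$ where $|f(X^0)|\le v'$ and $|g(X^0)|\le\mu$. We first show that
\begin{equation}\label{eq:G}
G(v',\mu)\lesssim Tv'\sqrt{v'+\mu}\qquad\text{for }v'\ge1/T .
\end{equation}
Write $X^0_j=A_je^{\ii\phi_j}$ with $A_j\ge0$. We treat the term $A_1|\sin\phi_1|$ of $\sigma$, the other being symmetric. Since $T=2\pi p/\Omega_2$, each value of $\phi_2$ modulo $2\pi$ occurs $p$ times in $J$. At these times, $\phi_1$ runs through a grid of step $2\pi/p\lesssim v'$ on the circle, because $p$ and $q$ are coprime.

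If $|f|\le v'$ at a grid point, then $|A_1\cos\phi+A_2\cos\phi_2|\lesssim v'$ on the grid cell starting there. Apply \eqref{eq:sine} to these cells and substitute $A_1\cos\phi$ as the variable of integration. This shows that the sum of $A_1|\sin\phi_1|$ over such grid points is $\lesssim Tv'$.

Next, $|f|\le v'$ and $|g|\le\mu$ imply
\begin{align*}
|A_1^2\cos^2\phi_1-A_2^2\cos^2\phi_2|&\lesssim v',\\
|\Omega_1^2A_1^2\sin^2\phi_1-\Omega_2^2A_2^2\sin^2\phi_2|&\lesssim\mu .
\end{align*}
Eliminating $\phi_1$ gives $|B_0+B_1\cos2\phi_2|\lesssim v'+\mu$, where
\[
B_0=2\Omega_1^2A_1^2-(\Omega_1^2+\Omega_2^2)A_2^2,\quad B_1=(\Omega_2^2-\Omega_1^2)A_2^2 .
\]
Since $A_1^2+A_2^2=1$, we have $|B_0|+|B_1|\gtrsim1$. So $\phi_2$ is confined to a set of measure $\lesssim\sqrt{v'+\mu}$. Integration over this set proves \eqref{eq:G}.

We turn to the integral in the lemma. By \eqref{eq:sublevel}, replacing $\sigma(Z)$ with $\sigma(X^0)$ changes it by $\lesssim T\Lambda v^{1/3}\le T\Lambda^{4/3}$. Put $\mu_0:=\Lambda^{2/3}$. The times with $|g(Z)|\le\mu_0$ contribute at most $G(3\Lambda,3\mu_0)\lesssim T\Lambda^{4/3}$.

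Since $|g(Z)|\le3$, the other times satisfy $\mu/2<|g(Z)|\le\mu$ for some $\mu=2^k\mu_0\le6$ with $k\ge1$. Fix $\mu$ and a window $I$, and let $S$ be the set of such times in $I$ with $|f(Z)|\le v$. Piecewise monotonicity gives $\meas S\lesssim v/\mu$. Each $t\in S$ lies in a subinterval of $I$ of length $\mu/12$, on which
\begin{equation}\label{eq:near}
|f(X^0)|\lesssim\Lambda+\mu^2,\qquad |g(X^0)|\lesssim\mu .
\end{equation}
By \eqref{eq:sine}, the integral of $\sigma(X^0)$ over that subinterval is $\gtrsim\mu\,\sigma(X^0(t))$. Hence $\int_S\sigma(X^0)$ is $\lesssim v/\mu^2$ times the integral of $\sigma(X^0)$ over the part of $I$ where \eqref{eq:near} holds. Summing over the windows and using \eqref{eq:G}, we bound the contribution of $\mu$ by a constant times
\[
Tv\big(\Lambda\mu^{-3/2}+\mu^{1/2}\big).
\]
Since $\Lambda\mu_0^{-3/2}=1$, the sum over $k$ is $\lesssim Tv$.
\end{proof}

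The next two lemmas concern an arbitrary real input $w\in L^2[0,\infty)$ of compact support. We write $\|\cdot\|$ for the $L^2$ norm. Let
\begin{equation}\label{eq:X}
\dot X_j=\lambda_jX_j+2r_jw,\qquad X(0)=0,
\end{equation}
so that $Hw=f(X)+(R+E)w$. For an interval $J$, set
\[
\Dcal_J:=\int_J\big(|wf(X)|+w^2\big)dt,\qquad m_J:=\int_J|w|\,dt,
\]
and let $\Dcal:=\Dcal_{[0,\infty)}$. Note that $m_J^2\le|J|\Dcal_J$. The energy $V:=\sum_j|X_j|^2/(4\re r_j)$ lies between $0.9|X|^2$ and $1.1|X|^2$, and
\begin{equation}\label{eq:energy}
\begin{split}
\dot V={}&wf(X)-\sum_j\frac{\gamma_j|X_j|^2}{2\re r_j}\\
&+w\sum_j\tan(\arg r_j)\im X_j .
\end{split}
\end{equation}
The last term has modulus $\lesssim\eps|w|\sigma(X)$.

When $J$ is divided into windows, let $Z$ be the free motion on each window that agrees with $X$ at its left endpoint. Put $\bar X:=\max_J|X|$. On a window $I$, we have $|X-Z|\le m_I+\eps^2\bar X$ and $m_I^2\le\Dcal_I$. Consequently,
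\begin{equation}\label{eq:Z}
\int_J|w|\big(|X-Z|+|f(Z)|\big)dt\lesssim\Dcal_J+\eps^2\bar Xm_J .
\end{equation}

\begin{lemma}\label{lem:gain}
Fix $\eta\in(0,1)$. For small $\eps$ satisfying \eqref{eq:good},
\[
\eps\int_0^\infty|w|\sigma(X)\,dt\lesssim\eta\Dcal+\eta^{-5}\eps^3\|X\|^2,
\]
with a constant that is also independent of $\eta$.
\end{lemma}
\begin{proof}
It suffices to prove the inequality on each interval $J=[t_0,t_0+T]$, where $T=2\pi q/\Omega_1$. By \eqref{eq:good}, $1\lesssim T\eps^{3/4}\lesssim1$. Let $X^0$ be the free motion with $X^0(t_0)=X(t_0)$. Since $\gamma_jT\le1/T$, we have $|X-X^0|\le m_J+|X(t_0)|/T$ on $J$.

If $m_J\ge|X(t_0)|/4$, then $|X|\lesssim m_J$ on $J$. The left side is then $\lesssim\eps m_J^2\le\eps T\Dcal_J\le\eta\Dcal_J$.

Otherwise, scale $w$ so that $|X(t_0)|=1$. Then $|X-X^0|$ and $|Z-X^0|$ are at most $\Lambda:=m_J+1/T\le1/2$. Take $v:=\eps/\eta$, which is at most $1/T$ for small $\eps$. Considering the cases $|f(Z)|>v$ and $|f(Z)|\le v$ separately, we obtain
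\begin{align*}
\eps|w|\sigma(X)\lesssim{}&\eta|w|\big(|X-Z|+|f(Z)|+|w|\big)\\
&+\eta^{-1}\eps^2\sigma(Z)\one_{\{|f(Z)|\le v\}} .
\end{align*}
Integrate over $J$ and apply \eqref{eq:Z} and Lemma~\ref{lem:occupation}. Since $\eps^2m_J\le\Dcal_J+\eps^4T$ and $\Lambda^{4/3}\lesssim\eps+(T\Dcal_J)^{2/3}$, the result is
\[
\lesssim\eta\Dcal_J+\eta^{-2}\eps^3T+(\eta\Dcal_J)^{2/3}(\eta^{-5}\eps^6T^5)^{1/3}.
\]
By Young's inequality and $\eps^3T^4\lesssim1$, this is $\lesssim\eta\Dcal_J+\eta^{-5}\eps^3T$. Finally, $|X|\ge1/2$ on $J$, so $T\le4\int_J|X|^2dt$.
\end{proof}

The term $R$ need not be small in $H_\infty$ norm. It is, however, small relative to $\Dcal$.

\begin{lemma}\label{lem:R}
For small $\zeta$ and then small $\eps$, $\|Rw\|^2\lesssim\zeta^{1/7}\Dcal$.
\end{lemma}
\begin{proof}
For $J=[t_0,t_0+1/\zeta]$, let
\[
S_J:=\max_{j}\max_{t\in J}\Big|\int_{t_0}^te^{-\lambda_j(t'-t_0)}w(t')\,dt'\Big| .
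\]
Clearly $S_J\lesssim m_J$, and \eqref{eq:X} gives $S_J\lesssim\bar X$. We claim that $S_J^2\lesssim\zeta^{-6/7}\Dcal_J$. Put $v:=\zeta^{3/7}$. The claim is immediate if $\Dcal_J\ge v^2\bar X^2$.

Otherwise, \eqref{eq:energy} shows that $V$ varies by at most $(v^2+o(1))\bar X^2$ on $J$. Hence $|X|\ge\bar X/2$ and $|Z|\ge\bar X/2$ on $J$. Split $m_J$ according to whether $|f(Z)|\le v\bar X$. The Cauchy--Schwarz inequality, \eqref{eq:sublevel}, and \eqref{eq:Z} give
\[
m_J\lesssim\Big(\frac{v^{1/3}\Dcal_J}{\zeta}\Big)^{1/2}+\frac{\Dcal_J}{v\bar X}+\frac{\eps^2m_J}{v}.
\]
The middle term is at most $\Dcal_J^{1/2}$, and the last term is absorbed by the left side. This proves the claim.

Now $|Rw|\lesssim\zeta(|\xi_1|+|\xi_2|)$, where $\dot\xi_j=\hat\lambda_j\xi_j+w$ and $\xi_j(0)=0$. Let $J_n:=[n/\zeta,(n+1)/\zeta]$. By \eqref{eq:Rpoles}, $|\hat\lambda_j-\lambda_j|\le\zeta$, so integration by parts on each $J_k$ yields
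\[
\max_{J_n}|\xi_j|\lesssim\sum_{k\le n}e^{-(n-k)/5}S_{J_k}.
\]
Young's convolution inequality gives $\|Rw\|^2\lesssim\zeta\sum_kS_{J_k}^2\lesssim\zeta^{1/7}\Dcal$.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $K$ be sufficiently large and then $\zeta$ sufficiently small. For every small $\eps$ satisfying \eqref{eq:good}, the loop \eqref{eq:lure} is uniformly exponentially stable.
\end{proposition}
\begin{proof}
Fix $\eta$ in Lemma~\ref{lem:gain} so that the integral of the last term of \eqref{eq:energy} has modulus at most $\Dcal/10+K_0\eps^3\|X\|^2$. Both $\eta$ and $K_0$ are independent of $K$ and $\zeta$. Take $K\ge20K_0$. Integrating \eqref{eq:energy}, with $V(0)=V(\infty)=0$ and $\gamma_j\ge K\eps^3/20$, gives
\[
\int_0^\infty wf(X)\,dt\ge-\Dcal/10 .
\]
By Lemmas~\ref{lem:modes}(iii) and~\ref{lem:R}, we also have $\|w\|\,\|(R+E)w\|\le\Dcal/10$ when $\zeta$ is small.

Take any solution of \eqref{eq:lure} and any $t_1>0$. Apply these bounds to $w:=-\theta z\one_{[0,t_1]}$. On $[0,t_1]$, we have $z=f(X)+(R+E)w+z_0$, where $z_0:=\mathbf ce^{\mathbf At}x(0)$. Since $w^2\le|wz|=-wz$,
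\begin{align*}
\int|wz|\,dt&\le\Dcal/5+\|w\|\,\|z_0\|,\\
\Dcal&\le2\int|wz|\,dt+\Dcal/10+\|w\|\,\|z_0\| .
\end{align*}
Therefore $\|w\|^2\le\Dcal\le6\|w\|\,\|z_0\|$, and $\|w\|\le6\|z_0\|$ for every $t_1$.

Because $\mathbf A$ is Hurwitz, it follows that $\sup_t|x(t)|^2+\|x\|^2\le k|x(0)|^2$, with $k$ independent of $\theta$. The class of gains is invariant under time shifts, so
\[
t|x(t)|^2\le k\int_0^t|x|^2dt'\le k^2|x(0)|^2 .
\]
Thus $|x|$ is at least halved over every interval of length $4k^2$.
\end{proof}

\subsection{Components of the Admissible Set}

\begin{proposition}\label{prop:count}
Fix $K$ and $\zeta$ as in Proposition~\ref{prop:stable}, and let $\mathcal S$ be the set of $\eps>0$ for which \eqref{eq:lure} is uniformly exponentially stable. There is $c\in(0,1)$ such that, for every small $\bar\eps$, the interval $[c\bar\eps,\bar\eps]$ contains at least $c\bar\eps^{-1/3}$ components of $\mathcal S$.
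\end{proposition}
\begin{proof}
Let $U:=(3+2\sqrt2)^n$ with $n$ large, and let $c_1>0$ be a small constant. There are $\asymp U^{2/3}$ pairs of odd coprime integers with $1\le m_1\le m_2$ and $c_1U^{1/3}\le m_2\le2c_1U^{1/3}$. For each pair, define integers $p$ and $q$ by
\[
p+q\sqrt2=(m_1+m_2\sqrt2)U .
\]
The map $(m_1,m_2)\mapsto(p,q)$ is unimodular and is the identity modulo $2$. So $p$ and $q$ are odd and coprime, and the fractions $p/q$ are distinct. Conjugation gives $q\sqrt2-p=(m_2\sqrt2-m_1)/U$. Hence $q\asymp c_1U^{4/3}$ and $0<\sqrt2-p/q\asymp U^{-2}$, with absolute constants.

By \eqref{eq:ratio}, $p/q=\rho(\eps_0)$ for some $\eps_0\asymp U^{-2}$. Fix $c_1$ so small that $q\le c_0\eps_0^{-2/3}$. Proposition~\ref{prop:unstable} then gives a point outside $\mathcal S$ within $O(\eps_0^2)$ of $\eps_0$.

Choose integers $p_\pm,q_\pm$ with
\[
p_\pm q-pq_\pm=\pm1,\qquad 0\le q_\pm-\eps_0^{-3/4}\le q .
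\]
The reduced fractions $p_\pm/q_\pm$ lie on opposite sides of $p/q$, at distances $1/(qq_\pm)\asymp\eps_0^{17/12}$. They equal $\rho(\eps_\pm)$ for points with $|\eps_\pm-\eps_0|\asymp\eps_0^{17/12}$. These points satisfy \eqref{eq:good}, so they belong to $\mathcal S$. Since $17/12<2$, they enclose the unstable point.

Different fractions $p/q$ are separated by at least a constant times $U^{-8/3}\asymp\eps_0^{4/3}$. Since $4/3<17/12$, the enclosing intervals are disjoint. Consecutive unstable points therefore have a component of $\mathcal S$ between them. We obtain at least a constant times $U^{2/3}$ components in a range $\eps\asymp U^{-2}$. These scales form a geometric sequence in $n$, which proves the statement.
\end{proof}

\begin{theorem}\label{thm:low}
Let $Q$ be a Q-filter satisfying \eqref{eq:filter}. Consider the DOB \eqref{eq:loopA}, with $K$ sufficiently large and then $\zeta$ sufficiently small.
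\begin{enumerate}
\item[(i)] There is $c\in(0,1)$ such that, for every large $\bar\tau$, the interval $[c\bar\tau,\bar\tau]$ contains at least $c\bar\tau^{1/3}$ components of $\Rtv$.
\item[(ii)] If $Q(s;\tau)=1/(\tau s+1)$, then $\Rcal=(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (i) is Proposition~\ref{prop:count} with $\tau=1/(b\eps)$ and a smaller $c$. For (ii), we have $a=b=1$, and \eqref{eq:delta} gives $\eps\delta=\Pi(s;\theta,\eps)$, where
\begin{equation}\label{eq:Pi}
\Pi(s;\theta,\kappa):=s(D_0+\theta N_0)+\kappa(D_0+N_0).
\end{equation}
We show that $\Pi$ is Hurwitz for all $\theta\in[0,1]$ and $\kappa>0$. It is monic of degree nine, and by Lemma~\ref{lem:modes} it is Hurwitz for $\theta=0$ and small $\kappa$. By continuity of roots, it suffices to exclude imaginary roots.

Put $Y:=1+H_0$. The origin is not a root, since $Y(0)=1-3K\zeta^2/4>0$. At $\pm\ii\omega_j$, we have $\Pi=(\theta s+\kappa)N_0\ne0$. Any other root $\ii\omega$ with $\omega>0$ would give
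\[
Y(\ii\omega)=-\frac{(1-\theta)\ii\omega}{\kappa+\ii\theta\omega},
\]
whose real and imaginary parts are both nonpositive. Writing $M(\ii\omega)=\ii\mu$, we find from \eqref{eq:H0} that
\[
\re Y=\frac{1-K\zeta^2\mu/\omega}{1+\zeta^2\mu^2},\quad
\im Y=\mu(1+\zeta-\zeta\re Y).
\]
Thus $\re Y\le0$ forces $\mu>0$, and then $\im Y>0$, a contradiction.
\end{proof}

Exchanging the roles of the controller and the filter moves the accumulation to high bandwidths.

\begin{theorem}\label{thm:high}
Define $H_0$ by \eqref{eq:H0} with $a=1$, with $K$ sufficiently large and then $\zeta$ sufficiently small. Let $\beta_0:=(1-3K\zeta^2/4)^{-1}$, and consider
\begin{equation}\label{eq:loopB}
\begin{gathered}
\alpha=0,\quad\beta(t)\in[1,\beta_0],\quad P_\nom=1/s,\quad C=1,\\
Q(s;1)=\frac{1}{1-\beta_0}\,\frac{H_0(s)}{1+H_0(s)} .
\end{gathered}
\end{equation}
Then $Q$ is a Q-filter of order eight, and $\Rcal=(0,\infty)$. Moreover, there is $c\in(0,1)$ such that, for every small $\bar\tau>0$, the interval $[c\bar\tau,\bar\tau]$ contains at least $c\bar\tau^{-1/3}$ components of $\Rtv$.
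\end{theorem}
\begin{proof}
The denominator $D_0+N_0$ of $Q(s;1)$ divides $\Pi(s;1,\kappa)$, so it is Hurwitz. Also $1+H_0(0)=1/\beta_0$ gives $Q(0;1)=1$.

Write $\beta=\beta_0-(\beta_0-1)\theta$ and $z:=u$, and measure time in units of $\tau$. The loop again has the form \eqref{eq:lure}. In the new time scale, \eqref{eq:delta} becomes $\tau\delta(s/\tau)=\Pi(s;\theta,\beta\tau)$. Hence $\Rcal=(0,\infty)$ and $\mathbf A$ is Hurwitz.

Set $\eps:=\beta_0\tau$ and $\chi:=1/\beta_0$. Let $\tilde H$ be the new transfer function from $w$ to $z$, and let $H$ be that of \eqref{eq:loopA} with the first-order filter and the same $\eps$. In \eqref{eq:lure}, one plus the transfer function is the ratio of the characteristic polynomials at $\theta=1$ and $\theta=0$. Therefore
\begin{gather*}
1+\tilde H=\frac{\Pi(s;1,\chi\eps)}{\Pi(s;0,\eps)}=(1+\Xi)(1+H),\\
\Xi(s):=\frac{(\chi-1)\eps}{s+\eps},\qquad \|\Xi\|_\infty=1-\chi\le\zeta .
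\end{gather*}
Apply to \eqref{eq:modal} the identity
\[
\frac{\Xi(s)}{s-\lambda}=\frac{\Xi(\lambda)}{s-\lambda}-\frac{\Xi(s)}{\lambda+\eps}.
\]
It shows that $\tilde H$ has the form \eqref{eq:modal} with the same $\lambda_j$ and $R$, and with a remainder of norm $\lesssim\zeta$. The new residues are $r_j(1+\Xi(\lambda_j))$, and their arguments are $-\chi\eps/\omega_j+O(\eps^2)$. Also $|\tilde H(s)|\lesssim1/|s|$ for $\re s\ge0$ and $|s|\ge2$. Thus all conclusions of Lemma~\ref{lem:modes} hold for $\tilde H$, and Proposition~\ref{prop:count} applies.
\end{proof}

\begin{remark}
In both theorems, $\Rtv$ is not definable in any o-minimal structure. In particular, no first-order formula built from polynomials, the exponential, and analytic functions restricted to compact boxes describes it~\citep{DriesMiller94}. Enlarging the polynomial tests of \citet{ChangKim26} by these functions therefore cannot make them exact for time-varying coefficients.
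\end{remark}

\begin{remark}
The examples are designed to become marginal at the accumulation point. Nevertheless, uniform exponential stability and the existence of an unstable Floquet multiplier both persist under small changes of the closed-loop matrices. Hence, for every $n$, an open set of seventh-order controllers in \eqref{eq:loopA} gives at least $n$ components. Theorem~\ref{thm:high} does not conflict with the small-$\tau$ theory, since its fast polynomial $D_Q(s;1)+(\beta-1)N_Q(s;1)$ has imaginary roots at $\beta=\beta_0$. Its filter also has a large peak, at least $1/(\beta_0-1)$. We make no claim about rate-limited variations or about the optimality of the exponent $1/3$.
\end{remark}

\section{Example}\label{sec:ex}

Let $Q(s;\tau)=1/(\tau s+1)$, $d(s):=(s^2+1)(s^2+2)$, and $n(s):=s^2+3/2$. The controller in \eqref{eq:loopA} is $C=D_0/N_0-s-1$, where
\begin{align*}
D_0&=d\,(d+\zeta sn),\\
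N_0&=n\big((s-K\zeta^2)d+\zeta(1+\zeta)s^2n\big).
\end{align*}
Its coefficients are rational whenever $K$ and $\zeta$ are. We have not computed numerical thresholds for these two constants.

The positive solutions of $p^2-2q^2=-1$ give the fractions $7/5$, $41/29$, $239/169,\ldots$, with odd terms and $\sqrt2-p/q=1/(2\sqrt2q^2)+O(q^{-4})$. By \eqref{eq:ratio} and Proposition~\ref{prop:unstable}, each sufficiently late fraction yields an inadmissible time constant
\[
\tau=\tfrac12(1+\zeta)q^2+O(1).
\]
The destabilizing coefficient $\alpha(t)$ equals $1$ except on pulses of width $\asymp\tau^{-1/3}$, repeated about every $\pi q$ time units. The neighboring fractions $p_\pm/q_\pm$, chosen as in the proof of Proposition~\ref{prop:count}, give admissible time constants on both sides at distance $\asymp\tau^{3/4}$. Every constant $\alpha\in[1,2]$ gives a stable loop for all $\tau>0$, so no corner or segment test detects any of these gaps.

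Theorem~\ref{thm:low}(i) also covers the binomial filters $Q(s;1)=1-s^l/(s+1)^l$, for which $a=(l+1)/(2l)$. It covers the filter $(3s+1)/(s^2+8s+1)$ in the example of \citet{ChangKim26} as well, for which $a=23/9$.

\begin{thebibliography}{99}

\bibitem[{arXiv:2612.44214}(2027)]{Undec27}
arXiv:2612.44214 (2027). Uniform stability of continuous-time switched linear systems is undecidable. Preprint.

\bibitem[Back and Shim(2008)]{BackShim08}
Back, J. and Shim, H. (2008). Adding robustness to nominal output-feedback controllers for uncertain nonlinear systems: A nonlinear version of disturbance observer. \textit{Automatica}, 44(10), 2528--2537.

\bibitem[Boscain(2002)]{Boscain02}
Boscain, U. (2002). Stability of planar switched systems: The linear single input case. \textit{SIAM Journal on Control and Optimization}, 41(1), 89--112.

\bibitem[Carbery et~al.(1999)]{CCW99}
Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. \textit{Journal of the American Mathematical Society}, 12(4), 981--1015.

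\bibitem[Chang and Kim(2026)]{ChangKim26}
Chang, H. and Kim, H. (2026). Exact characterization of admissible bandwidths for linear disturbance observers. arXiv preprint, October 2026.

\bibitem[Kim and Chen(2026)]{KimChen26}
Kim, H. and Chen, W.-H. (2026). Finite global $H_\infty$ optimization of the Q-filter time constant for nominal-response recovery in SISO disturbance observers under parametric plant uncertainty. arXiv:2611.01385.

\bibitem[Kozyakin(1990)]{Kozyakin90}
Kozyakin, V.~S. (1990). Algebraic unsolvability of problem of absolute stability of desynchronized systems. \textit{Automation and Remote Control}, 51(6), 754--759. Corrected version: arXiv:1301.5409.

\bibitem[Kozyakin(2003)]{Kozyakin03}
Kozyakin, V.~S. (2003). Indefinability in o-minimal structures of finite sets of matrices whose infinite products converge and are bounded or unbounded. \textit{Automation and Remote Control}, 64(9), 1386--1400.

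\bibitem[Seiler and Carrasco(2021)]{SeilerCarrasco21}
Seiler, P. and Carrasco, J. (2021). Construction of periodic counterexamples to the discrete-time Kalman conjecture. \textit{IEEE Control Systems Letters}, 5(4), 1291--1296.

\bibitem[Shim and Jo(2009)]{ShimJo09}
Shim, H. and Jo, N.~H. (2009). An almost necessary and sufficient condition for robust stability of closed-loop systems with disturbance observer. \textit{Automatica}, 45(1), 296--299.

\bibitem[van den Dries and Miller(1994)]{DriesMiller94}
van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. \textit{Israel Journal of Mathematics}, 85, 19--56.

\end{thebibliography}
\end{document}
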